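\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\xs}{\xi^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A direct proof of the large deviation theorem\\ for rare chance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rare chance constraint can be replaced by a sampling-free constraint built from a Taylor expansion at the minimizer of a rate function. Tong, Subramanyam and Rao justify this with a theorem on the conservativeness and asymptotic exactness of the resulting problems. We give a short, self-contained proof that treats the true probability and its two approximations at once. The three events lie between the same ball and the same half-space, and it suffices to evaluate one tilted measure on these two sets. The reformulation and conservativeness statements follow under the original hypotheses. For logarithmic exactness we add one hypothesis, namely that the gradient of the rate function is at most of the order of the rate function. This is less than the earlier argument uses tacitly, it holds for every Gaussian mixture, and a counterexample shows that the published statement is false without it. We also determine which Gaussian mixtures satisfy the remaining condition on the distribution.
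\end{abstract}

\section{Introduction}

Power networks, load-bearing structures and investment portfolios are often allowed to fail only with a very small probability. Chance constraints express this requirement directly, and lead to problems of the form
\begin{equation}\label{eq:ccp}
\begin{aligned}
&\underset{u\in\Uc}{\text{minimize}} && J(u)\\
&\text{subject to} && \PP(F(u,\xi)\ge z)\le\alpha .
\end{aligned}
\end{equation}
The decision $u$ has cost $J(u)$, the random vector $\xi$ collects the uncertain parameters, and the system fails when its output $F$ reaches the level $z$. When the risk threshold $\alpha\in(0,1)$ is tiny, almost no sample of $\xi$ lands in the failure set, so sampling is a poor way to enforce the constraint.

Tong, Subramanyam and Rao \cite{TSR} avoid sampling by means of large deviation theory (LDT). They expand $F(u,\cdot)$ to first or second order about
\begin{equation}\label{eq:min}
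\xs\in\argmin_{\xi}\{I(\xi):F(u,\xi)\ge z\},
\end{equation}
where $I$ is the rate function of $\xi$, and they constrain the probability of the resulting event. Their main result is \cite[Theorem~3.4]{TSR}, together with the estimate \cite[Theorem~3.3]{TSR} on which it rests. It states that the first-order problem is conservative when $F$ is concave in $\xi$, and that under two further conditions both problems are asymptotically exact as $z\to\infty$. The proof verifies the four assumptions of a theorem from \cite{DGV}, and then invokes the estimate again for each Taylor expansion. Our aim is to reach the conclusion directly.

\subsection{Overview of approach and contributions}

Concavity places the true event and both Taylor events inside one half-space. A Lipschitz gradient places one ball inside all three. The exponential tilt with mean $\xs$ has relative density at least $e^{I(\xs)}$ on the half-space, and we can bound this density from above on the ball. These two bounds on the density give the theorem.

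Our contributions are the following.
\begin{enumerate}
\item We prove the main result of \cite{TSR} from one two-sided inequality that is valid at finite $z$ (Theorems~\ref{thm:ldt} and~\ref{thm:opt}). No large deviation theorem is quoted. We do not need Lagrangian duality, a uniform bound on the multiplier, smoothness or monotonicity along the path of minimizers, an integral representation of the probability, or separate arguments for the Taylor expansions.
\item We correct the statement. Under the hypotheses of \cite{TSR}, the logarithm of each of the three probabilities is $-I(\xs)+o(I(\xs)+\|\nabla I(\xs)\|)$. The published version has no gradient term. We recover it whenever $\|\nabla I(\xs)\|=O(I(\xs))$, and Proposition~\ref{prop:counter} shows that it is false in general. This is the only hypothesis that we add.
\item We show that all Gaussian mixtures satisfy the added hypothesis. The original condition on the distribution, which \cite[Theorem~5.1]{TSR} asserts for all mixtures, holds if and only if one covariance matrix dominates the others (Theorem~\ref{thm:mix}).
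\end{enumerate}

Section~\ref{sec:lit} relates the argument to earlier work, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:mix} treats Gaussian mixtures, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:concl} concludes. The proof does not depend on these last three sections.

\subsection{Notation and setup}\label{sec:setup}

We adopt the setting of \cite{TSR}. The vector $\xi$ has distribution $\Pm$, support $\Xi\subseteq\RR^n$ and mean $\mu$. Its cumulant generating function and rate function are
\begin{equation}\label{eq:SI}
S(\eta)=\log\EE e^{\ip{\eta}{\xi}},\qquad I(x)=\sup_{\eta\in\RR^n}\{\ip{\eta}{x}-S(\eta)\},
\end{equation}
and $S$ is assumed finite and continuously differentiable on $\RR^n$. When $u$ is fixed we write $F(\xi)$ for $F(u,\xi)$, and all derivatives are taken in $\xi$. The function $F$ is twice continuously differentiable in $\xi$. There are a nonempty set $\Uc_0\subset\Uc$ and constants $z_0$ and $K_0>0$ such that, for $u\in\Uc_0$ and $z\ge z_0$,
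\begin{equation}\label{eq:standing}
F(\mu)<z_0,\qquad \{F=z\}\neq\emptyset,\qquad \|\nabla F\|\ge K_0\ \text{ on }\{F=z\}.
\end{equation}
Norms are Euclidean unless marked otherwise, balls are closed, and $\Phi$ is the standard normal distribution function. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We write $a\asymp b$ when $\log a/\log b\to1$ as $z\to\infty$.

\section{Literature review}\label{sec:lit}

\subsection{Dominating point arguments}

Bounding a probability by an exponential change of measure goes back to Cram\'er and Chernoff (see \cite{DZ}), and the use of a supporting half-space at a dominating point is classical as well \cite{Ney}. Dematteis, Grafke and Vanden-Eijnden \cite{DGV} carried these ideas over to a fixed distribution and a growing level $z$. They write the probability as an integral, over $s>0$, of the tilted mass $G(z,s)$ of the part of the event that lies in a slab of width $s$. Tong, Vanden-Eijnden and Stadler \cite{TVS} extended this argument. The inscribed ball that we use is taken from \cite{TSR}, where it serves to verify an assumption on $G$.

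The closest recent argument is that of Xu, Tong and Di \cite[Lemma~3]{XTD}. They also use an inscribed ball to compare the true probability with first- and second-order estimates on the logarithmic scale. Their setting is a standard Gaussian parameter with closed-form estimates, whereas the theorem considered here concerns general distributions.

Our added hypothesis is already implicit in the general argument. In \cite[eq.~(33)]{DGV}, $G(z,s)$ is bounded below by $G(z,s_1)$ for $s\le s_1$, although $G$ increases with $s$. The corresponding step in \cite[eq.~(2.17)]{TVS} has the right direction, but it produces a term $s_1\|\nabla I(\xs)\|/I(\xs)$ that is discarded in the limit. Discarding it requires $\|\nabla I(\xs)\|=o(I(\xs))$. We need only $O$ in place of $o$, so our theorem covers every case of \cite[Theorem~3.3]{TSR} that this argument establishes.

\subsection{Tail asymptotics and scaling limits}

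On the real line, Brazitikos and Chasapis \cite[Theorem~1.2]{BC} show that $-\log\PP(\xi\ge z)$ is asymptotic to $I(z)$ exactly when it is asymptotic to some convex function. Proposition~\ref{prop:counter} exploits a similar lack of convexity, confined to sets so thin that the hypotheses of \cite{TSR} do not detect it. A different line of work studies how the solutions of \eqref{eq:ccp} scale as $\alpha\to0$ \cite{BJZ,DM}. We do not use it here.

\section{Large deviation estimates for rare chance constraints}\label{sec:main}

We first compare the three events geometrically, then estimate their probabilities, and finally return to the optimization problem.

\subsection{Taylor approximations of the constraint function}

Fix $u$ and a point $\xs$. Let $F_1$ and $F_2$ be the Taylor polynomials of $F$ at $\xs$ of degrees one and two, and put $F_0=F$. Define
\[
A_k=\{\xi:F_k(\xi)\ge z\},\qquad P_k=P_k(u,z,\xs)=\Pm(A_k),\qquad k\in\{0,1,2\}.
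\]
Thus $P_0$ is the probability in \eqref{eq:ccp}, and $P_1,P_2$ are its approximations. The conditions on $F$ from \cite{TSR} are as follows.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $\Xi=\RR^n$, and $F(u,\cdot)$ is concave.
\item $\nabla F(u,\cdot)$ is Lipschitz continuous, with some constant $L>0$.
\end{enumerate}

\begin{proposition}[A common half-space and a common ball]\label{prop:sandwich}
Suppose that (C1) holds and $F(\xs)=z$, and put $g=\nabla F(\xs)$. Then, for $k\in\{0,1,2\}$,
\[
A_k\subseteq A_1=\{\xi:\ip{g}{\xi-\xs}\ge0\}.
\]
If also (C2) holds and $0<r\le\|g\|/L$, then all three sets contain the ball $B$ with radius $r$ and center $\xs+rg/\|g\|$.
\end{proposition}

\begin{proof}
Write $h=\xi-\xs$. By Taylor's theorem,
\[
F_k(\xi)-z=\ip{g}{h}+\tfrac12\ip{h}{Hh},
\]
where $H$ is either zero or the Hessian of $F$ at some point. Under (C1) the last term is nonpositive, which gives the first claim. Under (C2) it is at least $-\frac L2\|h\|^2$. The ball $B$ is described by $\|h\|^2\le 2r\ip{g}{h}/\|g\|$, so $\frac L2\|h\|^2\le\ip{g}{h}$ on $B$.
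\end{proof}

\subsection{The large deviation estimate}

The statements in \cite{TSR} presuppose the usual properties of the rate function and of its minimizer. We include their proofs for completeness.

\begin{lemma}[The rate function and its minimizer]\label{lem:rate}
Suppose that $\Xi=\RR^n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The function $I$ is finite, differentiable and strictly convex, with minimum $I(\mu)=0$, and $I(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The map $\nabla I$ is the inverse of $\nabla S$. For every $x$,
\begin{equation}\label{eq:tilt}
\Qm_x(d\xi)=\exp\big(I(x)+\ip{\nabla I(x)}{\xi-x}\big)\,\Pm(d\xi)
\end{equation}
is a probability measure.
\item If $F(\mu)<z$ and $\xs$ solves \eqref{eq:min}, then $F(\xs)=z$. If moreover $\nabla F(\xs)\ne0$, then $\nabla I(\xs)=\lambda\nabla F(\xs)$ for a unique $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
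(a) For each $R>0$, the $2^n$ sets $\{\pm\xi_1>R,\dots,\pm\xi_n>R\}$ have positive probability, so $S(\eta)\ge R\|\eta\|-C_R$ for some constant $C_R$. By H\"older's inequality and full support, $S$ is strictly convex. Hence the supremum in \eqref{eq:SI} is attained at exactly one $\eta$, the solution of $\nabla S(\eta)=x$. The subgradients of a conjugate function are the maximizers in its definition, and a convex function with a unique subgradient at a point is differentiable there \cite[Theorems~23.5 and~25.1]{Roc}. So $\nabla I(x)=\eta$. The exponent in \eqref{eq:tilt} is then $\ip{\eta}{\xi}-S(\eta)$, and $\Qm_x$ has mass one. Since $\nabla I$ is injective, $I$ is strictly convex, and $\nabla S(0)=\mu$ gives $\nabla I(\mu)=0$ and $I(\mu)=0$. Finally, $I(x)\ge R\|x\|-\max_{\|\eta\|=R}S(\eta)$ for every $R$.

(b) Since $\xs\ne\mu$, we have $\nabla I(\xs)\ne0$, so the constraint is active. Every direction $d$ with $\ip{\nabla F(\xs)}{d}>0$ is feasible, and hence satisfies $\ip{\nabla I(\xs)}{d}\ge0$. If $\nabla F(\xs)\neq0$, this forces $\nabla I(\xs)$ to be a positive multiple of it.
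\end{proof}

The third condition of \cite{TSR} concerns the measures \eqref{eq:tilt}, and the fourth is the one that we add.
\begin{enumerate}[label=(C\arabic*),leftmargin=*,start=3]
\item For each $r>0$, $\log\Qm_x(B)=o(I(x))$ as $\|x\|\to\infty$, where $B$ is any ball of radius $r$ that contains $x$.
\item The solution $\xs$ of \eqref{eq:min} satisfies $\|\nabla I(\xs)\|=O(I(\xs))$ as $z\to\infty$.
\end{enumerate}
The ball in (C3) may be chosen freely for each $x$. This is how the condition is used in \cite{TSR}, where its position is dictated by $F$.

\begin{theorem}[Simultaneous estimate of the three probabilities]\label{thm:ldt}
Fix $u\in\Uc_0$ and $k\in\{0,1,2\}$. Under (C1), problem \eqref{eq:min} has a unique solution $\xs$ for every $z\ge z_0$, we have $0<I(\xs)\to\infty$ as $z\to\infty$, and
\begin{equation}\label{eq:upper}
P_k\le e^{-I(\xs)}\qquad\text{for all }z\ge z_0 .
\end{equation}
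Under (C1)--(C3),
\begin{equation}\label{eq:general}
\log P_k=-I(\xs)+o\big(I(\xs)+\|\nabla I(\xs)\|\big)\qquad\text{as }z\to\infty .
\end{equation}
In particular, under (C1)--(C4),
\begin{equation}\label{eq:limit}
\lim_{z\to\infty}\frac{\log P_k}{I(\xs)}=-1 .
\end{equation}
\end{theorem}

\begin{proof}
The set $\{F\ge z\}$ is nonempty, closed and convex, and it excludes $\mu$. By Lemma~\ref{lem:rate}(a), $\xs$ exists and is unique, and $I(\xs)>0$. As $F$ is bounded on bounded sets, $\|\xs\|\to\infty$ and hence $I(\xs)\to\infty$. Write $I^\star=I(\xs)$, $\eta=\nabla I(\xs)$ and $\Qm=\Qm_{\xs}$. By Lemma~\ref{lem:rate}(b) and \eqref{eq:standing}, $F(\xs)=z$ and $\eta$ is a positive multiple of $\nabla F(\xs)$.

\paragraph{Upper bound.} Proposition~\ref{prop:sandwich} gives $\ip{\eta}{\xi-\xs}\ge0$ on $A_k$. By \eqref{eq:tilt},
\[
e^{I^\star}P_k\le\Qm(A_k)\le1 .
\]

\paragraph{Lower bound.} Assume (C2) and fix $0<r\le K_0/L$. The ball $B\subseteq A_k$ of Proposition~\ref{prop:sandwich} contains $\xs$, so $\ip{\eta}{\xi-\xs}\le2r\|\eta\|$ on $B$. By \eqref{eq:tilt} again,
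\[
\Qm(B)\le e^{I^\star+2r\|\eta\|}P_k .
\]
Together, the two bounds read
\begin{equation}\label{eq:key}
0\le-\log P_k-I^\star\le2r\|\eta\|-\log\Qm(B).
\end{equation}
Under (C3), $\log\Qm(B)=o(I^\star)$. After division by $I^\star+\|\eta\|$, the right-hand side of \eqref{eq:key} therefore has upper limit at most $2r$. Since $r$ can be arbitrarily small, \eqref{eq:general} follows.
\end{proof}

For $k=0$, \eqref{eq:upper} is a nonasymptotic form of the first assertion of \cite[Theorem~3.3]{TSR}, and \eqref{eq:limit} is the second assertion.

\subsection{Consequences for the chance constrained problem}

For $k\in\{1,2\}$, the bilevel problem of \cite{TSR} is
\begin{equation}\label{eq:bi}
\underset{u\in\Uc,\ \xs}{\text{minimize}}\ \ J(u)\quad\text{subject to}\quad P_k(u,z,\xs)\le\alpha,\quad \xs\text{ solves \eqref{eq:min}},
\end{equation}
and its single-level version is
\begin{equation}\label{eq:single}
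\begin{aligned}
&\underset{u\in\Uc,\ \xs,\ \lambda\ge0}{\text{minimize}} && J(u)\\
&\text{subject to} && P_k(u,z,\xs)\le\alpha,\\
&&& F(u,\xs)=z,\qquad \nabla I(\xs)=\lambda\nabla F(u,\xs).
\end{aligned}
\end{equation}
We call a decision $u$ feasible in \eqref{eq:single} if it is part of a feasible triple. The \emph{three problems} are \eqref{eq:ccp} and the two instances of \eqref{eq:single}.

\begin{theorem}[Reformulation, conservativeness and exactness]\label{thm:opt}
Suppose that $\Xi=\RR^n$.
\begin{enumerate}[leftmargin=*]
\item Let $(u,\xs)$ be feasible in \eqref{eq:bi}, with $F(u,\mu)<z$. If $k=2$, let $u\in\Uc_0$ and $z\ge z_0$. Then $(u,\xs,\lambda)$ is feasible in \eqref{eq:single} for some $\lambda>0$.
\item Under (C1), if $(u,\xs,\lambda)$ is feasible in \eqref{eq:single}, then $(u,\xs)$ is feasible in \eqref{eq:bi}.
\item Under (C1) and for any $z\in\RR$, every $u$ that is feasible in \eqref{eq:single} with $k=1$ is feasible in \eqref{eq:ccp}.
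\item Fix $u\in\Uc_0$ and assume (C1). For $z\ge z_0$, exactly one pair $(\xs,\lambda)$ with $\lambda\ge0$ satisfies the two equations in \eqref{eq:single}. Moreover:
\begin{enumerate}[label=(\alph*)]
\item For fixed $\alpha$, the decision $u$ is feasible in all three problems once $z$ is large.
\item Under (C1)--(C4), $P_0\asymp P_1\asymp P_2\asymp e^{-I(\xs)}$. Hence, given $\varepsilon\in(0,1)$, the following holds for all large $z$, uniformly in $\alpha\in(0,1)$: if $u$ is feasible in one of the three problems with threshold $\alpha$, then it is feasible in the other two with threshold $\alpha^{1-\varepsilon}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We take the claims in order.

\paragraph{Claim 1.} By Lemma~\ref{lem:rate}(b), $F(\xs)=z$, and it suffices to show that $\nabla F(\xs)\ne0$. For $k=2$ this is \eqref{eq:standing}. For $k=1$, a zero gradient would give $F_1\equiv z$ and $P_1=1>\alpha$.

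\paragraph{Claim 2.} If $F(\xi)\ge z$, then convexity of $I$ and Proposition~\ref{prop:sandwich} give
\[
I(\xi)-I(\xs)\ge\ip{\nabla I(\xs)}{\xi-\xs}=\lambda\ip{\nabla F(\xs)}{\xi-\xs}\ge0 .
\]

\paragraph{Claim 3.} Proposition~\ref{prop:sandwich} gives $P_0\le P_1\le\alpha$.

\paragraph{Claim 4.} By the inequality in Claim 2, any such pair has $\xs$ equal to the unique solution of \eqref{eq:min}. Lemma~\ref{lem:rate}(b) supplies exactly one $\lambda$ for this $\xs$. Part (a) follows from \eqref{eq:upper}. Part (b) follows from \eqref{eq:limit}, which gives $P_j\le P_k^{1-\varepsilon}$ for all $j,k\in\{0,1,2\}$ once $z$ is large.
\end{proof}

These are the four claims of \cite[Theorem~3.4]{TSR}, and two comments on their formulation are in order. First, the proof of Claim~1 in \cite{TSR} invokes \eqref{eq:standing}, so it is confined to $u\in\Uc_0$ and $z\ge z_0$. We have made this range explicit for $k=2$ and removed it for $k=1$.

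Second, Claim~4 is phrased in \cite{TSR} as a correspondence between feasible solutions as $z\to\infty$, and is derived from the relations $P_k\asymp e^{-I(\xs)}$ for fixed $u$. It cannot mean that the feasible sets coincide at finite $z$, since any $\alpha$ with $P_0\le\alpha<P_1$ separates them. Part (a) is the statement for fixed $\alpha$, and needs no added hypothesis. Part (b) is the statement in which $\alpha$ may shrink with $z$, and it is false without (C4).

\section{Verifying the conditions for Gaussian mixture parameters}\label{sec:mix}

In this section $\Pm=\sum_{j=1}^Mw_j\,\mathcal N(\mu_j,\Sigma_j)$, with positive weights and positive definite covariances. Then
\begin{equation}\label{eq:Smix}
S(\eta)=\log\sum_{j=1}^Mw_j\exp\big(\ip{\eta}{\mu_j}+\tfrac12\ip{\eta}{\Sigma_j\eta}\big).
\end{equation}
Put $q_j(x)=\frac12\ip{x}{\Sigma_j^{-1}x}$ and $q=\min_jq_j$.

\begin{theorem}[Conditions (C3) and (C4) for mixtures]\label{thm:mix}
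Every Gaussian mixture satisfies $\|\nabla I(x)\|=o(I(x))$ as $\|x\|\to\infty$, and hence (C4). It satisfies (C3) if and only if there is an index $i$ such that $\Sigma_i\succeq\Sigma_j$ for all $j$.
\end{theorem}

\begin{proof}
All asymptotic notation refers to $\|x\|\to\infty$.

\paragraph{Verification of (C4).} Keeping a single term in \eqref{eq:Smix} gives $I(x)\le q_j(x-\mu_j)-\log w_j$ for each $j$. Thus
\begin{equation}\label{eq:Iq}
I(x)\le q(x)+O(\|x\|).
\end{equation}
Since $I$ is convex and nonnegative, $\|x\|\,\|\nabla I(x)\|\le\max_{\|y\|\le2\|x\|}I(y)=O(\|x\|^2)$. So $\|\nabla I(x)\|=O(\|x\|)$, which is $o(I(x))$ by Lemma~\ref{lem:rate}(a).

\paragraph{Reduction of (C3).} On a ball $B$ of fixed radius that contains $x$, the log-density of $\Pm$ is $-q(x)+O(\|x\|)$, and $\ip{\nabla I(x)}{\xi-x}=O(\|x\|)$. Therefore
\[
\log\Qm_x(B)=I(x)-q(x)+O(\|x\|),
\]
and (C3) is equivalent to $I(x)/q(x)\to1$.

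\paragraph{Sufficiency.} If $\Sigma_i$ dominates, then $q=q_i$ and $S(\eta)\le\frac12\ip{\eta}{\Sigma_i\eta}+\max_j\ip{\eta}{\mu_j}$. The choice $\eta=\Sigma_i^{-1}x$ in \eqref{eq:SI} gives $I(x)\ge q(x)-O(\|x\|)$. With \eqref{eq:Iq}, this yields $I/q\to1$.

\paragraph{Necessity.} If $I/q\to1$, then $q(x)=\lim_{t\to\infty}I(tx)/t^2$ is convex. Along any line, $q$ is a minimum of finitely many quadratic polynomials. At a switch between two different ones, their difference changes sign. Having degree at most two, it has a simple root there, so the slope of $q$ drops, which contradicts convexity. Hence $q$ agrees with a single $q_j$ on each line. Choose $x_0$ at which distinct forms $q_j$ take distinct values, and let $q(x_0)=q_i(x_0)$. Then $q=q_i$ on every line through $x_0$. So $q_i\le q_j$ everywhere, that is, $\Sigma_i\succeq\Sigma_j$ for all $j$.
\end{proof}

Thus (C1) and (C2) alone imply all conclusions of Section~\ref{sec:main} for a single Gaussian, for mixtures with equal or proportional covariances, and for all mixtures on the line. The proof of \cite[Theorem~5.1]{TSR}, which asserts (C3) for every mixture, uses that $I$ is at least the minimum of the rate functions of the components. Conjugation only gives the convex envelope of that minimum as a lower bound.

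For an arbitrary mixture, the correct exponent is obtained by applying Theorem~\ref{thm:ldt} to each component, with $z_0$ raised above all $F(\mu_j)$. Under (C1) and (C2), summing over the components gives
\begin{equation}\label{eq:componentwise}
P_0\asymp\exp\Big(-\min_j\ \min\{q_j(\xi-\mu_j):F(\xi)\ge z\}\Big).
\end{equation}

\section{Counterexamples}\label{sec:counter}

We now show that neither (C4) nor (C3) can be omitted from \eqref{eq:limit} or from Claim~4(b). In both examples $n=2$ and $F$ does not depend on $u$.

\subsection{A distribution with very light tails}

\begin{proposition}[Failure without (C4)]\label{prop:counter}
There are $\Pm$ and $F$ that satisfy the assumptions of Section~\ref{sec:setup} and (C1)--(C3), and levels $z_m\to\infty$, along which
\[
\frac{\log P_1}{I(\xs)}=\frac{\log P_2}{I(\xs)}\to-1,\qquad \limsup_{m\to\infty}\frac{\log P_0}{I(\xs)}\le-\frac76 .
\]
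\end{proposition}

\begin{proof}
We start from a log-concave density and lower it on thin caps at the tips of the events.

\paragraph{Construction.} Let
\[
F(\xi)=\xi_1-\psi(\xi_2),\qquad\psi(t)=(1+t^4)^{1/4}-1 .
\]
The function $\psi$ is even, with $\psi(0)=\psi'(0)=0$ and $\psi''(t)=3t^2(1+t^4)^{-7/4}\in[0,3]$. So $F$ is concave, its gradient is Lipschitz, and $\|\nabla F\|\ge1$.

Let $v$ be the piecewise linear function on $[0,\infty)$ with $v(m)=m!$ at the integers. Its slope on $[m,m+1]$ is $m\cdot m!$, so $V(\xi)=v(\|\xi\|_\infty)$ is convex and grows superlinearly. For $m\ge12$, put
\[
z_m=m+\tfrac5m,\qquad D_m=\{\xi:F(\xi)\ge z_m,\ \xi_1\le m+\tfrac6m\},\qquad D=\bigcup_{m\ge12}D_m .
\]
Since $\psi(1)>1/12$, we have $D_m\subseteq[m+\frac5m,m+\frac6m]\times[-1,1]$. Let $W=2V$ on $D$ and $W=V$ elsewhere, and let $\Pm$ have density proportional to $e^{-W}$. Then $\Xi=\RR^2$, $S$ is finite and smooth, and \eqref{eq:standing} holds with $K_0=1$ and any $z_0>F(\mu)$. Also $C_\theta=\EE e^{\theta W}$ is finite for $0<\theta<1$.

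If $g$ is a subgradient of $V$ at $x$, then $\ip{g}{\xi-x}\le W(\xi)-V(x)$ for all $\xi$. The choice $\eta=\theta g$ in \eqref{eq:SI} gives $I(x)\ge\theta V(x)-\log C_\theta$. As $\theta<1$ is arbitrary,
\begin{equation}\label{eq:IV}
\liminf_{\|x\|\to\infty}I(x)/V(x)\ge1 .
\end{equation}

\paragraph{A local scale.} For each $x$ of large norm, we choose a radius $\rho$ so that the ball $U$ of radius $\rho$ about $x$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\rho\to0$ and $\log(1/\rho)=o(V(x))$ as $\|x\|\to\infty$.
\item $|V(\xi)-V(x)-\ip{a}{\xi-x}|\le1$ on $U$, for some vector $a$ depending on $x$.
\item $U\cap D$ lies in a strip of width $\rho/4$.
\end{enumerate}
If $x$ is within distance $1/m$ of some $D_m$, take $\rho=4/m$. Then $U\subseteq[m,m+\frac{11}m]\times[-2,2]$. On this rectangle $V$ is affine, and $D$ reduces to $D_m$. Otherwise, let $m=\lfloor\|x\|_\infty\rfloor$ and $\rho=1/(m+2)!$. Then $V$ is $(m+2)!$-Lipschitz on $U$, so (ii) holds with $a=0$. Also $U$ misses $D$, because it could meet only those $D_j$ with $j\le m+1$, and $\rho\le1/j$ for them. In both cases $V(x)\ge m!$, which gives (i).

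By (iii), every ball of radius $\rho/4$ inside $U$ has area at least $\pi\rho^2/16-\rho^2/8\ge\rho^2/16$ outside $D$.

\paragraph{Verification of (C3).} Put $\beta=I(x)-V(x)$ and $b=\nabla I(x)-a$. By (ii), the logarithm of the Lebesgue density of $\Qm_x$ on $U\setminus D$ is
\[
\beta+\ip{b}{\xi-x}+O(1).
\]
The set $U$ contains a ball of radius $\rho/4$ on which $\ip{b}{\xi-x}\ge\rho\|b\|/4$. Since $\Qm_x$ has mass one,
\[
\beta+\rho\|b\|/4\le2\log(1/\rho)+O(1)=o(V(x)).
\]
Combined with \eqref{eq:IV}, this shows that $\beta$ and $\rho\|b\|$ are both $o(V(x))$. Hence $I(x)/V(x)\to1$, and the density of $\Qm_x$ is $e^{o(V(x))}$ uniformly on $U\setminus D$.

Now let $B$ be any ball of radius $r$ that contains $x$, where $\|x\|$ is so large that $\rho/4\le r$. Shrinking $B$ towards $x$ gives a ball of radius $\rho/4$ inside $B\cap U$. So $1\ge\Qm_x(B)\ge e^{o(V(x))}\rho^2/16$, and (C3) follows from (i).

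\paragraph{The probabilities at $z=z_m$.} Both $I$ and $F$ are even in $\xi_2$, and the minimizer is unique. Hence $\xs=(z_m,0)$ and $I(\xs)=(1+o(1))V(\xs)=(6+o(1))\,m!$.

A point with $F(\xi)\ge z_m$ either lies in $D_m$, where $W\ge12\,m!$, or has $\xi_1>m+6/m$, where $W\ge7\,m!$. Markov's inequality gives $P_0\le C_\theta e^{-7\theta\,m!}$ for every $\theta<1$. This proves the claim about $P_0$.

Since $\psi'(0)=\psi''(0)=0$, we have $F_1(\xi)=F_2(\xi)=\xi_1$. The event $\{\xi_1\ge z_m\}$ contains the rectangle $[z_m,z_m+1/(m+1)!]\times[2,3]$, on which $W=V\le6\,m!+1$. So $\log P_1=\log P_2\ge-(6+o(1))\,m!$, and \eqref{eq:upper} gives the reverse inequality.
\end{proof}

This contradicts the second assertion of \cite[Theorem~3.3]{TSR}. It also shows that under (C1)--(C3) alone, neither approximation need be logarithmically equivalent to the true probability. For $\alpha=\exp(-6.5\,m!)$ and large $m$, every decision is feasible in \eqref{eq:ccp}, while none is feasible in \eqref{eq:single}, even with threshold $\alpha^{0.95}$.

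\subsection{A mixture of two Gaussians}

Let $\Pm$ be the equal mixture of two centered Gaussians with unit variances and correlations $\pm\frac12$, and let $F(\xi)=\xi_1-\xi_2^2$. Conditions (C1), (C2) and (C4) hold, but neither covariance dominates. Here
\[
S(\eta)=\tfrac12\|\eta\|^2+\log\cosh(\eta_1\eta_2/2).
\]
For $z>0$, symmetry gives $\xs=(z,0)$. Since $\nabla S(z,0)=(z,0)$, we get $I(\xs)=z^2/2$, and $P_1=\Phi(-z)$.

In each component, $\xi_1=\pm\frac12\xi_2+\frac{\sqrt3}2\zeta$ with $\zeta$ standard normal, so $F(\xi)\le\frac1{16}+\frac{\sqrt3}2\zeta$. Therefore
\[
\log P_0\le-\big(\tfrac23+o(1)\big)z^2,\qquad\text{whereas}\qquad\log P_1=-\big(\tfrac12+o(1)\big)z^2 .
\]
For this mixture the first-order problem remains conservative, but it is not asymptotically exact.

\section{Discussion and conclusions}\label{sec:concl}

The large deviation theorem for rare chance constraints reduces to the inclusions $B\subseteq A_k\subseteq A_1$ and the fact that $\Qm_{\xs}$ is a probability measure. The resulting bound \eqref{eq:key} is the same for the true event and for both approximations. It also separates the two sources of error, which are the tilted mass of the ball and the variation of the tilt across it. Condition (C3) controls the first and (C4) controls the second, and the examples show that each is needed.

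The reformulation and conservativeness guarantees of \cite{TSR} are unaffected by these corrections, as is asymptotic exactness for Gaussian parameters. For mixtures without a dominating covariance, \eqref{eq:componentwise} suggests formulations with one LDT minimizer per component. Their computational behavior remains to be studied.

\begin{thebibliography}{10}

\bibitem{BJZ} J.~Blanchet, J.~Jorritsma, and B.~Zwart, \emph{Optimization under rare events: scaling laws for linear chance-constrained programs}, arXiv:2407.11825, 2024.

\bibitem{BC} S.~Brazitikos and G.~Chasapis, \emph{Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications}, arXiv:2405.07253, 2024.

\bibitem{DGV} G.~Dematteis, T.~Grafke, and E.~Vanden-Eijnden, \emph{Extreme event quantification in dynamical systems with random components}, SIAM/ASA J. Uncertain. Quantif., 7 (2019). Numbering follows arXiv:1808.10764.

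\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DM} A.~Deo and K.~Murthy, \emph{The scaling behaviors in achieving high reliability via chance-constrained optimization}, arXiv:2504.07728, 2025.

\bibitem{Ney} P.~Ney, \emph{Dominating points and the asymptotics of large deviations for random walk on $\RR^d$}, Ann. Probab., 11 (1983), pp.~158--167.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{TSR} S.~Tong, A.~Subramanyam, and V.~Rao, \emph{Optimization under rare chance constraints}, SIAM J. Optim., 32 (2022). Numbering follows arXiv:2011.06052.

\bibitem{TVS} S.~Tong, E.~Vanden-Eijnden, and G.~Stadler, \emph{Extreme event probability estimation using PDE-constrained optimization and large deviation theory, with application to tsunamis}, Commun. Appl. Math. Comput. Sci., 16 (2021). Numbering follows arXiv:2007.13930.

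\bibitem{XTD} R.~Xu, S.~Tong, and X.~Di, \emph{Rare chance-constrained freeway traffic control via large deviation approximations}, arXiv:2612.05969, 2026.

\end{thebibliography}

\end{document}
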